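# Full convergence of barrier-gradient flows on tame convex programs and a characterization of Bregman functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs $\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le0\}$ that satisfy Slater's condition and have a nonempty bounded solution set. The set $C$ carries the Hessian metric of a Legendre kernel $h$, and the inequalities are replaced by a vanishing barrier. Alvarez and López proved that the resulting flow converges in value, and asked whether its trajectories converge when $h$ is a Bregman function. We prove that they do, for every Bregman kernel and every nonincreasing $\mathcal C^1$ parameterization tending to zero, provided that $f$, the $g_j$ and the barrier are tame (o-minimal). This includes all semialgebraic or real analytic programs with the inverse barrier. Neither the kernel nor the parameterization has to be tame. Conversely, if $h$ is not a Bregman function then, after adding one free Euclidean variable, some semialgebraic program has a nonconvergent trajectory for a suitable parameterization. On a nonpolyhedral cone this happens for every kernel, without the additional variable. The convergence theorem extends to bounded sequences generated by proximal, explicit and stochastic schemes, under summability conditions on the errors.

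## 1 Introduction

Consider the problem
$$(P)\qquad v(P)=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le 0,\ j\in I\},$$
where $I$ is finite, $f,g_j:\mathbb R^n\to\mathbb R$ are convex and $\mathcal C^1$, and $C$ is nonempty, open and convex. Alvarez and López [2] treat the constraint $x\in\overline C$ through the Hessian metric of a Legendre function $h$ with $C=\operatorname{int}(\operatorname{dom}h)$, which we call the *kernel*. They treat the inequalities through a barrier $\theta$. This gives the barrier-gradient flow
$$(B\text{-}GF)\qquad \dot u(t)=-\operatorname{grad}_h f_{\varepsilon(t)}(u(t)),\qquad f_\varepsilon(x)=f(x)+\varepsilon\sum_{j\in I}\theta(g_j(x)/\varepsilon),$$
where $\varepsilon(t)$ decreases to $0$. They prove that $f(u(t))\to v(P)$, and the same for an inexact proximal discretization. In [2, Section 6] they ask whether the trajectories and sequences themselves converge when the optimal set $S(P)$ is not a singleton and $h$ is a Bregman function, possibly under further conditions on $\varepsilon(\cdot)$.

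For a fixed objective, convergence follows from the monotonicity of $D_h(a,u(t))$ for $a\in S(P)$, where
$$D_h(a,x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle;$$
see [1, 11]. The barrier destroys this monotonicity. In the Euclidean case one can replace $a$ by a moving point $c(\varepsilon(t))$ that nearly minimizes $f_{\varepsilon(t)}$ and describes a curve of finite length [3, 5]. For other kernels, $\nabla h(u(t))$ is typically unbounded, which creates two difficulties. First, the error caused by moving the comparison point is not controlled by its speed alone. Second, $D_h(c(\varepsilon),u)$ need not be small when $c(\varepsilon)$ and $u$ are close to the same boundary point.

We overcome both difficulties for *tame* data, that is, data definable in an o-minimal structure (see Section 2.2). Some such assumption is to be expected, because central paths of smooth convex programs can oscillate [14]. Call a kernel *convergent* if every trajectory of $(B\text{-}GF)$ converges to a point of $S(P)$, for all tame data and all parameterizations satisfying the hypotheses of [2], which are recalled in Section 2.1.

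**Theorem 1.1.** *Let $h$ be a kernel on $C$, and let $\hat h(x,z)=h(x)+z^2/2$, which is a kernel on $C\times\mathbb R$. The following are equivalent:*

*(a) $h$ is a Bregman function, in the sense of Section 2.3.*

*(b) $\overline C$ is locally polyhedral, and $h$ is finite and strictly convex on $\overline C$.*

*(c) Both $h$ and $\hat h$ are convergent.*

*If these conditions fail, then $\hat h$ produces a nonconvergent trajectory for a program with semialgebraic $\mathcal C^2$ data, the inverse barrier and a $\mathcal C^\infty$ parameterization.*

For tame data, the question of [2] therefore has a positive answer with no restriction on the speed of $\varepsilon(\cdot)$. Moreover, the Bregman axioms describe exactly the kernels for which the answer is positive and remains so when a free variable is added.

In the Euclidean setting, Baillon and Cominetti [5] obtained convergence without speed restrictions for the exponential penalty in linear programming. Cominetti and Courdurier [13] treated more general penalties and programs under structural assumptions. Comparison with curves whose optimality gap is integrable is an idea from this line of work. For hierarchical minimization, see [4, 9, 10], where convergence to a single point is obtained under conditions linking the parameter to the growth of the objective. O-minimality was applied to central paths in [15]. For Bregman methods with a fixed objective, a recent Kurdyka–Łojasiewicz analysis is given in [12].

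On the negative side, Bolte and Pauwels [8] constructed a particular Legendre kernel with a nonconvergent flow. Our converse applies to every kernel that is not Bregman. The equivalence (a)⇔(b) is due to Pauwels [18] for bounded $C$, and we adapt his argument. The contribution of Theorem 1.1 is the equivalence with (c).

Section 2 collects hypotheses and tools. In Section 3 we prove a convergence principle for tame families and apply it to the flow. Section 4 treats discrete algorithms. In Section 5 we prove the converse, and in Section 6 we specialize the results to the usual kernels. Section 7 lists some remaining questions.

## 2 Preliminaries

### 2.1 Barrier-gradient flows

A *kernel on $C$* is a lower semicontinuous (lsc) convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that
$$(H_h;C)\quad\begin{cases}C=\operatorname{int}(\operatorname{dom}h)\text{ and }h\text{ is }\mathcal C^2\text{ on }C,\\ \nabla^2h\text{ is positive definite and locally Lipschitz on }C,\\ \|\nabla h(x^k)\|\to+\infty\text{ whenever }C\ni x^k\to x\in\partial C.\end{cases}$$
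By [20, Lemma 26.2], the last condition is equivalent to
$$\lim_{t\downarrow0}\langle\nabla h(x+t(p-x)),p-x\rangle=-\infty\qquad\text{for all }x\in\partial C,\ p\in C.\tag{1}$$
Hence the restriction of $h$ to an affine subspace that meets $C$ is again a kernel.

Set $\mathcal A=\{x\mid Ax=b\}$, $G=\{x\mid g_j(x)<0,\ j\in I\}$ and $\mathcal F^0=\mathcal A\cap C\cap G$. The matrix $A$ has full rank, and $\mathcal A=\mathbb R^n$ is allowed. Whenever we deal with $(P)$, we assume the hypotheses of [2]:

- $(H_P)$ $S(P)$ is nonempty and bounded, and $\mathcal F^0\neq\emptyset$.
- $(H_\theta)$ $\theta$ is smooth and convex on $(-\infty,0)$ and $+\infty$ elsewhere, with $\theta>0$, $\theta'>0$, $\theta'(-\infty)=0$ and $\theta(0^-)=\theta'(0^-)=+\infty$.
- $(H_\varepsilon)$ $\varepsilon:[0,+\infty)\to(0,+\infty)$ is $\mathcal C^1$, nonincreasing, and tends to $0$.

The *inverse barrier* is $\theta(s)=-1/s$. A *trajectory* of $(B\text{-}GF)$ is a $\mathcal C^1$ map $u:[0,+\infty)\to\mathcal F^0$ such that
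$$\tfrac{d}{dt}\nabla h(u(t))+\nabla f_{\varepsilon(t)}(u(t))\in\operatorname{Im}A^\top.\tag{2}$$
By [2, Theorem 3.1], trajectories are bounded and their cluster points belong to $S(P)$. If the data have locally Lipschitz gradients, exactly one trajectory starts from each point of $\mathcal F^0$.

### 2.2 Tame data

Fix an o-minimal structure on the real field [21, 22]. Examples are the semialgebraic sets and the structure $\mathbb R_{\rm an,exp}$, in which the exponential and the restrictions of real analytic functions to compact boxes are definable. Sets described by first-order formulas in definable objects are definable. We also use the following facts [21, Chapters 3, 6 and 7].

- (T1) A definable subset of $(0,1]$ that accumulates at $0$ contains an interval $(0,\delta)$. In particular, among finitely many definable functions of $\varepsilon$, one is smallest for all small $\varepsilon$.
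- (T2) A definable function $(0,1]\to\mathbb R$ is $\mathcal C^1$, and constant or strictly monotone, on some interval $(0,\delta)$.
- (T3) A definable family of nonempty sets has a definable selection.

A function $F:\mathbb R^n\times(0,+\infty)\to\mathbb R\cup\{+\infty\}$ is a *tame family* if each $F_\varepsilon=F(\cdot,\varepsilon)$ is proper, lsc and convex, and the restriction of $F$ to $[-R,R]^n\times(0,1]$ is definable for every $R$.

The data of $(B\text{-}GF)$ are *tame* if, in some o-minimal structure, $\theta$ and the restrictions of $f$ and the $g_j$ to compact boxes are definable. In that case $F_\varepsilon=f_\varepsilon+\iota_{\mathcal A}$ is a tame family, where $\iota_{\mathcal A}$ is the indicator function of $\mathcal A$.

### 2.3 Bregman functions and polyhedra

We say that a kernel $h$ is a *Bregman function* if

- (B1) $h$ is finite, continuous and strictly convex on $\overline C$;
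- (B2) $D_h(x,x^k)\to0$ whenever $C\ni x^k\to x\in\overline C$.

The customary definition also asks that $D_h(x,\cdot)$ have bounded sublevel sets. We omit this condition because we only deal with bounded trajectories.

A closed convex set $K$ is *locally polyhedral* if it coincides with a polyhedron near each of its points. Its nonempty intersections with compact boxes are then polytopes. For $x\in K$, let $T_x(K)=\mathbb R_+(K-x)$ be the cone of feasible directions. The next fact goes back to Klee [16].

**Lemma 2.1.** *If $K$ is closed and convex and $T_x(K)$ is closed for all $x\in K$, then $K$ is locally polyhedral.*

*Proof.* We use induction on the dimension of the ambient space. Fix $x\in K$. The cone $T=T_x(K)$ is the sum of its lineality space and a pointed closed cone. If the latter is nonzero, it has a compact base $Q=T\cap H$, where $H$ is a proper affine subspace.

Given $d\in Q$, choose $t>0$ with $x+2td\in K$. Then $T_d(T)=T+\mathbb Rd=T_{x+td}(K)$, so $T_d(Q)=T_d(T)\cap(H-d)$ is closed. By induction, $Q$ is a polytope.

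Thus $T$ is generated by finitely many vectors $d_i$, which we scale so that $x+d_i\in K$. The convex hull of $0$ and the $d_i$ is a neighborhood of $0$ in $T$. Hence $K$ coincides with $x+T$ near $x$. □

**Proposition 2.2** (Pauwels [18] for bounded $C$). *Conditions (a) and (b) of Theorem 1.1 are equivalent.*

*Proof.* Assume (b). Then $h$ is continuous on $\overline C$ by [20, Theorem 10.2]. If $C\ni x^k\to x$, local polyhedrality gives $2x^k-x\in\overline C$ for large $k$. Therefore
$$0\le D_h(x,x^k)\le h(x)-2h(x^k)+h(2x^k-x)\to0.$$

Assume (a), and suppose that $T=T_x(\overline C)$ is not closed for some $x$. Translate so that $x=0$, and take $d\in\overline T\setminus T$ and $p\in C$. For $\tau>0$ the vector $d+\tau p$ is interior to $T$, so the ray it generates meets $C$. Since $d\notin T$, for small $\tau$ this ray leaves $\overline C$ at a point $q_\tau\in\partial C$, and $q_\tau\to0$ as $\tau\to0$. The open segment from $0$ to $q_\tau$ lies in $C$. By (1),
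$$D_h(0,tq_\tau)=h(0)-h(tq_\tau)+t\langle\nabla h(tq_\tau),q_\tau\rangle\to+\infty\quad\text{as }t\uparrow1.$$
This contradicts (B2), and Lemma 2.1 gives (b). □

## 3 Full convergence of the trajectories

In this section and the next, $h$ is a Bregman function and $F$ is a tame family. Fix $R$ and write the polytope $\Pi=\overline C\cap[-R,R]^n$ as
$$\Pi=\{x\mid a_i(x)\ge0,\ i=1,\dots,q\},$$
with affine functions $a_i$. We assume that $\Pi$ meets $\operatorname{dom}F_\varepsilon$ for arbitrarily small $\varepsilon$, and hence, by (T1), for all small $\varepsilon$. In the applications this holds because $\Pi$ contains the trajectory. The optimality gap
$$\Delta(x,\varepsilon)=F_\varepsilon(x)-\min_\Pi F_\varepsilon\ge0,\qquad x\in\Pi,$$
is definable.

### 3.1 Comparison arcs

An *arc* is a definable map $c:(0,\varepsilon_c)\to\Pi$ with $c(\varepsilon)\in\operatorname{dom}F_\varepsilon$. We shrink $\varepsilon_c$ whenever convenient. By (T2), we may assume that $c$ is $\mathcal C^1$, that each $a_i\circ c$ is constant or strictly monotone, and that $c$ has an endpoint $c(0)=\lim_{\varepsilon\downarrow0}c(\varepsilon)$. We write $\gamma_c(\varepsilon)=\Delta(c(\varepsilon),\varepsilon)$.

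Let $h_\Pi=\max_\Pi h$. For $u\in C$, the function
$$M_u(x)=h_\Pi-h(u)-\langle\nabla h(u),x-u\rangle=h_\Pi-h(x)+D_h(x,u)\tag{3}$$
is affine in $x$ and nonnegative on $\Pi$. By Farkas' lemma,
$$M_u=\alpha_0+\sum_{i=1}^q\alpha_ia_i\qquad\text{for some }\alpha_0,\dots,\alpha_q\ge0\text{ depending on }u.\tag{4}$$
The following lemma removes the first difficulty mentioned in the introduction.

**Lemma 3.1.** *For every arc $c$, after shrinking $\varepsilon_c$, there is a $\mathcal C^1$ function $\omega_c:(0,\varepsilon_c)\to[1,2]$ with $\omega_c(0^+)=1$ such that, for every $u\in C$,*
$$E_c(u,\varepsilon):=\omega_c(\varepsilon)M_u(c(\varepsilon))$$
*is nonnegative and nondecreasing in $\varepsilon$. In particular, $M_u(c(0))\le E_c(u,\varepsilon)$.*

*Proof.* Let $I_c$ be the set of indices $i$ for which $a_i\circ c$ is strictly decreasing. These functions are positive on $[0,\varepsilon_c)$. Put
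$$\omega_c(\varepsilon)=\prod_{i\in I_c}\frac{a_i(c(0))}{a_i(c(\varepsilon))}.$$
Each factor is nondecreasing and tends to $1$ as $\varepsilon\downarrow0$. For every $i$, the function $\omega_c\cdot(a_i\circ c)$ is a product of nonnegative nondecreasing functions, because for $i\in I_c$ the decreasing factor cancels. The conclusion follows from (4). □

We now construct a countable family $\mathscr C$ of *test arcs*. Take $z\in\mathbb Q^n$, a rational $\eta>0$, a set $J\subset\{1,\dots,q\}$ and arcs $b^i$, $i\in J$. Consider the compact sets
$$Z(\varepsilon)=\{x\in\Pi\mid \|x-z\|\le\eta,\ \ a_i(x)\le\eta\,a_i(b^i(\varepsilon))\text{ for }i\in J\}.\tag{5}$$
Suppose that $Z(\varepsilon)$ meets $\operatorname{dom}F_\varepsilon$ for arbitrarily small $\varepsilon$. By (T1), (T3) and lower semicontinuity, there is an arc with
$$c(\varepsilon)\in\operatorname{Argmin}\{F_\varepsilon(x)\mid x\in Z(\varepsilon)\}\quad\text{for all small }\varepsilon,$$
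and we select one.

Let $\mathscr C_0$ consist of the arcs selected with $J=\emptyset$. Let $\mathscr C_{l+1}$ consist of $\mathscr C_l$ and the arcs selected with all $b^i\in\mathscr C_l$. The union $\mathscr C=\bigcup_l\mathscr C_l$ is countable and is closed under this construction. It depends only on $F$ and $\Pi$. Taking $J=\emptyset$ and $\eta$ large shows that it contains an arc $c^*$ with $\gamma_{c^*}=0$.

### 3.2 A convergence principle

Let $(\mathbb T,\mu)$ be either $[0,+\infty)$ with Lebesgue measure, or $\mathbb N$ with weights $\mu(\{k\})=\lambda_k>0$. The notation $\int^\infty\varphi\,d\mu<+\infty$ means that the integral is finite on some tail of $\mathbb T$. Given a measurable function $\varepsilon:\mathbb T\to(0,+\infty)$ tending to $0$, we call an arc *admissible* if
$$\int^\infty\gamma_c(\varepsilon(t))\,d\mu(t)<+\infty.$$
The next result plays the role of Opial's lemma [17]. Unlike that lemma, it assumes nothing about the location of the cluster points.

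**Theorem 3.2.** *Let $u:\mathbb T\to\Pi\cap C$ be measurable, and suppose that*

*(O1) $\int^\infty\Delta(u(t),\varepsilon(t))\,d\mu(t)<+\infty$;*

*(O2) $E_c(u(t),\varepsilon(t))$ has a finite limit for every admissible $c\in\mathscr C$.*

*Then $u(t)$ converges, and its limit belongs to the closure of $\{c(0)\mid c\text{ admissible}\}$.*

*Proof.* By (3), (O2) and the continuity of $h$ on $\Pi$, the limit
$$d(c)=\lim_{t\to\infty}D_h(c(\varepsilon(t)),u(t))$$
exists and is finite for every admissible $c\in\mathscr C$. We shall find such arcs with $d(c)$ arbitrarily small.

*Step 1: choice of times.* Enumerate the nonadmissible arcs of $\mathscr C$. By (T1), among the first $k$ of them there is one whose gap is smallest for all small $\varepsilon$. That gap is not integrable on any tail. By (O1), it therefore exceeds $\Delta(u(t),\varepsilon(t))$ at arbitrarily large times.

We can thus choose $t_k\to\infty$ such that, with $u^k=u(t_k)$ and $\varepsilon^k=\varepsilon(t_k)$, the numbers $\Delta(u^k,\varepsilon^k)$ are finite and
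$$\text{for each nonadmissible }c\in\mathscr C,\qquad\Delta(u^k,\varepsilon^k)<\gamma_c(\varepsilon^k)\ \text{ for all large }k.\tag{6}$$
Subsequences inherit this property, so we may assume that $u^k\to\bar x\in\Pi$.

*Step 2: a formula for $d(c)$.* Let $\alpha_i^k$ be coefficients for $M_{u^k}$ as in (4). Split $\{1,\dots,q\}$ into $I_0=\{i\mid a_i(\bar x)=0\}$ and its complement $I_+$. By (B1) and (B2), both $M_{u^k}(\bar x)$ and $M_{u^k}(u^k)$ tend to $h_\Pi-h(\bar x)$.

The first of these limits shows that $\alpha_0^k$ and $\alpha_i^k$, $i\in I_+$, are bounded. Along a subsequence they converge to numbers $\bar\alpha_0,\bar\alpha_i$ with
$$\bar\alpha_0+\sum_{i\in I_+}\bar\alpha_ia_i(\bar x)=h_\Pi-h(\bar x).$$
The second limit then gives
$$\alpha_i^ka_i(u^k)\to0\qquad\text{for }i\in I_0.\tag{7}$$

For admissible $c\in\mathscr C$, the sequence $M_{u^k}(c(\varepsilon^k))$ is bounded, and so is each of its nonnegative terms in (4). Since $\mathscr C$ is countable, a diagonal extraction ensures that
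$$\varphi_i(c)=\lim_k\alpha_i^ka_i(c(\varepsilon^k))\in[0,+\infty)$$
exists for all $i\in I_0$ and all admissible $c\in\mathscr C$. Passing to the limit in (3) and (4), we get
$$d(c)=h(c(0))-h(\bar x)+\sum_{i\in I_+}\bar\alpha_i\,[a_i(c(0))-a_i(\bar x)]+\sum_{i\in I_0}\varphi_i(c).\tag{8}$$

*Step 3: making the last sum small.* Let $J$ be the set of indices $i\in I_0$ for which some admissible $b^i\in\mathscr C$ has $\varphi_i(b^i)>0$. Fix one such arc for each $i\in J$.

Given a rational $\eta>0$, choose $z\in\mathbb Q^n$ with $\|z-\bar x\|<\eta$, and form the sets (5). For $i\in J$ we have $\alpha_i^ka_i(b^i(\varepsilon^k))\to\varphi_i(b^i)>0$. Comparing with (7), we see that $u^k\in Z(\varepsilon^k)$ for all large $k$.

Hence the construction of Section 3.1 provides an arc $c_\eta\in\mathscr C$ that minimizes $F_\varepsilon$ on $Z(\varepsilon)$. It satisfies $\gamma_{c_\eta}(\varepsilon^k)\le\Delta(u^k,\varepsilon^k)$ for large $k$, so it is admissible by (6). Moreover,
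$$\|c_\eta(0)-\bar x\|\le2\eta,\qquad\varphi_i(c_\eta)\le\eta\,\varphi_i(b^i)\ \ (i\in J),\qquad\varphi_i(c_\eta)=0\ \ (i\in I_0\setminus J),$$
the last equality by the definition of $J$. The arcs $b^i$ do not depend on $\eta$. Thus (8) gives $d(c_\eta)\to0$ as $\eta\to0$.

*Step 4: conclusion.* By the last assertion of Lemma 3.1,
$$\limsup_{t\to\infty}D_h(c_\eta(0),u(t))\le d(c_\eta).$$
By convexity, $D_h(x,u)\ge h(x)+h(u)-2h(\frac{x+u}2)$. Every cluster point $x'$ of $u$ therefore satisfies
$$h(c_\eta(0))+h(x')-2h\Big(\frac{c_\eta(0)+x'}2\Big)\le d(c_\eta).$$
Letting $\eta\to0$ gives $h(\bar x)+h(x')\le2h(\frac{\bar x+x'}2)$, and strict convexity yields $x'=\bar x$. So $u(t)\to\bar x=\lim_{\eta\to0}c_\eta(0)$. □

### 3.3 Application to the flows

**Theorem 3.3.** *Let $h$ be a Bregman function and assume $(H_\varepsilon)$.*

*(i) Let $F$ be a tame family, and let $u:[0,+\infty)\to C$ be bounded and locally absolutely continuous, with $-\frac d{dt}\nabla h(u(t))\in\partial F_{\varepsilon(t)}(u(t))$ almost everywhere. Then the conclusion of Theorem 3.2 holds for every large $R$. In particular, $u(t)$ converges.*

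*(ii) Under $(H_P)$ and $(H_\theta)$, if the data are tame, then every trajectory of $(B\text{-}GF)$ converges to a point of $S(P)$.*

*Proof.* (i) Take any $R$ such that $\Pi$ contains the trajectory. For almost every $t$ and all $x\in\Pi$,
$$\tfrac d{dt}M_{u(t)}(x)=-\big\langle\tfrac d{dt}\nabla h(u(t)),x-u(t)\big\rangle\le F_{\varepsilon(t)}(x)-F_{\varepsilon(t)}(u(t)).$$
Let $c$ be an arc. For large $t$, the function $E(t)=E_c(u(t),\varepsilon(t))$ is nonnegative and locally absolutely continuous. By Lemma 3.1, the term $\dot\varepsilon\,\partial_\varepsilon E_c$ in its derivative is nonpositive. Hence, almost everywhere,
$$\dot E\le\omega_c(\varepsilon)\,[\gamma_c(\varepsilon)-\Delta(u,\varepsilon)]\le2\gamma_c(\varepsilon)-\Delta(u,\varepsilon).\tag{9}$$
Integrating (9) with $c=c^*$ gives (O1). If $c$ is admissible, then $E(t)+2\int_t^\infty\gamma_c(\varepsilon(s))\,ds$ is nonincreasing and nonnegative, which gives (O2).

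(ii) By (2), part (i) applies with $F_\varepsilon=f_\varepsilon+\iota_{\mathcal A}$. Boundedness of the trajectory and optimality of its limit come from [2, Theorem 3.1]. □

## 4 Generalized barrier proximal point algorithm and explicit schemes

The discrete results need only the usual one-step inequality.

**Theorem 4.1.** *Let $h$ be a Bregman function and $F$ a tame family. Let $\lambda_k>0$, and let $\varepsilon_k>0$ be nonincreasing with limit $0$. Suppose that a bounded sequence $x^k\in C\cap\operatorname{dom}F_{\varepsilon_k}$ satisfies*
$$D_h(a,x^k)\le D_h(a,x^{k-1})+\lambda_k[F_{\varepsilon_k}(a)-F_{\varepsilon_k}(x^k)]+\delta_k\qquad\text{for all }a\in\overline C,\tag{10}$$
*where $\delta_k\ge0$ and $\sum\delta_k<+\infty$. Then the conclusion of Theorem 3.2 holds for every large $R$. In particular, $\{x^k\}$ converges.*

*Proof.* Let $\Pi$ contain the sequence, let $c$ be an arc, and put $E_k=E_c(x^k,\varepsilon_k)$ for large $k$. Take $a=c(\varepsilon_k)$ in (10), use (3), and multiply by $\omega_c(\varepsilon_k)$. Since $E_c(x^{k-1},\varepsilon_k)\le E_{k-1}$ by Lemma 3.1, we obtain
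$$E_k\le E_{k-1}+2\lambda_k\gamma_c(\varepsilon_k)+2\delta_k-\lambda_k\Delta(x^k,\varepsilon_k).$$
As in the proof of Theorem 3.3, this gives (O1) and (O2). □

The inexact algorithm of [2] generates $x^k\in\mathcal F^0$ with
$$\nabla h(x^{k-1})-\nabla h(x^k)\in\lambda_k\partial_{\zeta_k}f_{\varepsilon_k}(x^k)+\operatorname{Im}A^\top,\tag{11}$$
where $\partial_\zeta$ is the $\zeta$-subdifferential. An explicit counterpart, with the descent test of [6], generates $x^k\in\mathcal F^0$ with
$$\nabla h(x^{k-1})-\nabla h(x^k)\in\lambda_k\nabla f_{\varepsilon_k}(x^{k-1})+\operatorname{Im}A^\top,\qquad\lambda_kD_{f_{\varepsilon_k}}(x^k,x^{k-1})\le D_h(x^k,x^{k-1}).\tag{12}$$

**Corollary 4.2.** *Let $h$ be a Bregman function, let the data be tame and satisfy $(H_P)$ and $(H_\theta)$, and suppose that $\varepsilon_k\downarrow0$ and $\sum\lambda_k=+\infty$. Then $\{x^k\}$ converges to a point of $S(P)$ if it satisfies either (11) with $\sum(1+\lambda_k)\zeta_k<+\infty$, or (12).*

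For bounded stepsizes, the condition on the errors is just $\sum\zeta_k<+\infty$, as in [2].

*Proof.* Put $F_\varepsilon=f_\varepsilon+\iota_{\mathcal A}$, and recall the three points identity [11]:
$$D_h(a,x^k)=D_h(a,x^{k-1})-D_h(x^k,x^{k-1})+\langle\nabla h(x^{k-1})-\nabla h(x^k),a-x^k\rangle.$$
For (11) it yields (10) with $\delta_k=\lambda_k\zeta_k$. By [2, Theorem 4.1], the sequence is bounded and its cluster points are optimal, so Theorem 4.1 gives the result.

For (12), convexity gives
$$\langle\nabla f_{\varepsilon_k}(x^{k-1}),a-x^k\rangle\le f_{\varepsilon_k}(a)-f_{\varepsilon_k}(x^k)+D_{f_{\varepsilon_k}}(x^k,x^{k-1}),$$
so (10) holds with $\delta_k=0$. Taking $a=x^{k-1}$, and using that $f_\varepsilon$ is nondecreasing in $\varepsilon$, we see that $f_{\varepsilon_k}(x^k)$ is nonincreasing. Since $f\le f_\varepsilon$, the sequence is bounded by $(H_P)$. It therefore converges to a feasible point $\bar x$.

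Fix $a\in\mathcal F^0$ and take $R$ so large that $a\in\Pi$. Since $\sum\lambda_k=+\infty$, (T2) shows that $\gamma_c(\varepsilon)\to0$ for every admissible arc. Thus
$$f(c(\varepsilon))\le f_\varepsilon(a)+\gamma_c(\varepsilon)\to f(a).$$
It follows that $f(\bar x)\le f(a)$. As $\inf_{\mathcal F^0}f=v(P)$, the point $\bar x$ is optimal. □

The family $\mathscr C$ is countable and does not depend on the parameters. This allows both noise and adaptive rules for $\varepsilon_k$ and $\lambda_k$.

**Theorem 4.3.** *Let $h$ be a Bregman function that is strongly convex on $\mathcal A\cap C$, and let $F$ be a finite-valued tame family. Let $x^k\in\mathcal A\cap C$, $\lambda_k>0$ and $\varepsilon_k\downarrow0$ be adapted to a filtration $(\mathcal G_k)$. Suppose that, almost surely,*
$$x^{k+1}=\operatorname{argmin}\{\lambda_k\langle d^k,x\rangle+D_h(x,x^k)\mid x\in\mathcal A\},$$
$$\mathbb E[d^k\mid\mathcal G_k]\in\partial F_{\varepsilon_k}(x^k),\qquad\sum_k\lambda_k^2\,\mathbb E[\|d^k\|^2\mid\mathcal G_k]<+\infty.$$
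*Then, almost surely on the event that $\{x^k\}$ is bounded, the conclusion of Theorem 3.2 holds for $F+\iota_{\mathcal A}$ and every large integer $R$. In particular, $\{x^k\}$ converges.*

*Proof.* Let $\kappa$ be the modulus of strong convexity. The three points identity gives, for $a\in\mathcal A\cap\overline C$,
$$D_h(a,x^{k+1})\le D_h(a,x^k)+\lambda_k\langle d^k,a-x^k\rangle+\lambda_k^2\|d^k\|^2/(2\kappa).$$
Fix an integer $R$ with $\Pi\cap\mathcal A\neq\emptyset$, a test arc $c$ for $F+\iota_{\mathcal A}$, and an index $l$. For $k\ge l$, let $\Gamma_k\in\mathcal G_k$ be the event that $\varepsilon_l<\varepsilon_c$ and $x^l,\dots,x^k\in\Pi$. These events decrease with $k$. Put $V_k=E_c(x^k,\varepsilon_k)$ on $\Gamma_k$ and $V_k=0$ elsewhere. Taking $a=c(\varepsilon_k)$ and using Lemma 3.1, we get
$$\mathbb E[V_{k+1}\mid\mathcal G_k]\le V_k+1_{\Gamma_k}\Big(2\lambda_k\gamma_c(\varepsilon_k)+\frac{\lambda_k^2}{\kappa}\mathbb E[\|d^k\|^2\mid\mathcal G_k]\Big)-1_{\Gamma_k}\lambda_k\Delta(x^k,\varepsilon_k).$$
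By the Robbins–Siegmund theorem [19], almost surely on the event that the middle terms are summable, $V_k$ converges and the last terms are summable.

There are only countably many triples $(R,c,l)$. So, outside one null set, (O1) and (O2) hold whenever $\Pi$ contains the sequence. We apply Theorem 3.2 to each such realization. □

## 5 Nonconvergence for the other kernels

The following theorem needs no additional variable, and no tameness of $h$ or $C$.

**Theorem 5.1.** *Let $h$ be a kernel on $C$ with one of the following properties:*

*(N1) $h=+\infty$ at some point of $\overline C$ that is not an extreme point;*

*(N2) $h$ is finite and affine on a nondegenerate segment;*

*(N3) $T_x(\overline C)$ is not closed for some $x\in\overline C$ that is not an extreme point.*

*Then there is a program $(P)$ satisfying $(H_P)$, with a semialgebraic convex $\mathcal C^2$ objective and at most three convex quadratic constraints $g_j$, that has the following property. For the inverse barrier and every $u^0\in\mathcal F^0$, some $\mathcal C^\infty$ parameterization satisfying $(H_\varepsilon)$ makes the trajectory from $u^0$ nonconvergent.*

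The parameterization alternates two phases. While $\varepsilon$ is constant, the barrier brings the trajectory close to a fixed solution $x^*$. After a sharp decrease of $\varepsilon$, the trajectory follows the flow of $f$ alone, which carries it a fixed distance away from $x^*$.

*Proof.* *Step 1: reduction to dimension two or three.* We choose an affine subspace $\mathcal A$ that meets $C$, together with affine coordinates on it. We write $\Omega=\mathcal A\cap C$, so that $\overline\Omega=\mathcal A\cap\overline C$. From now on, $h$ denotes the restricted kernel, and norms and gradients refer to these coordinates.

In case (N1), the convexity of $\operatorname{dom}h$ gives a nondegenerate segment of $\partial C$ on which $h\equiv+\infty$. In case (N2), the given segment lies in $\partial C$, because $h$ is strictly convex on $C$. In both cases, let $\mathcal A$ be the plane through the segment and a point of $C$. We choose coordinates so that the segment contains $[-3,3]\times\{0\}$ and
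$$[-3,3]\times(0,1]\subset\Omega\subset\{x_2>0\}.\tag{13}$$
Only the part $|x_1|\le2$ of this configuration will be used. Hence the reflected coordinates $(-1-x_1,x_2)$ would serve equally well. In these two cases, all terms involving a third coordinate are to be omitted below.

In case (N3), we may assume that (N1) fails. Take $x$ as the origin and put $T=T_0(\overline C)$. Choose $e_1\neq0$ with $\pm2e_1\in\overline C$, and choose $e_2\in C$ and $e_3\in\overline T\setminus T$. Then $h(\pm e_1)<+\infty$.

A nonzero linear form that is nonnegative on $T$ and vanishes at the boundary point $e_3$ also vanishes at $e_1$, and it is positive at $e_2$. As $\mathbb Re_1\subset T$, the three vectors are independent. Let $\mathcal A$ be their span, with this basis. Using the linear form, the fact that $e_3\notin T$, and the fact that $e_3+\tau e_2\in T$ for $\tau>0$, we obtain
$$\overline\Omega\subset\{x_2\ge0\},\qquad\overline\Omega\cap\{x_2=0\}\subset\{x_3\le0\},\qquad e_3\in\overline{\mathbb R_+\overline\Omega}.\tag{14}$$

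*Step 2: the program.* Put $\rho=(x_1^2+x_2^2)^{1/2}$ and $\nu=\rho+x_1\ge0$, and define
$$f=\tfrac13\nu^3,\qquad g_1=(x_1+\tfrac14)^2-1,\qquad g_2=x_2^2-1,\qquad g_3=(x_3-\tfrac12)^2-1.$$
We extend these functions to $\mathbb R^n$ through an affine projection onto $\mathcal A$. The function $f$ is convex and semialgebraic. It is $\mathcal C^2$, being positively homogeneous of degree three in $(x_1,x_2)$ and smooth where $\rho>0$. There,
$$\partial_1f=\nu^3/\rho,\qquad\partial_2f=\nu^2x_2/\rho,\qquad\partial_3f=0,\qquad\langle\nabla f(x),x\rangle=\nu^3.\tag{15}$$

Let $x^*=-e_1/4$, and let $U$ be the closed ball of radius $1/8$ about $x^*$. Then $U\subset G$, and on $U$ we have $-3/8\le x_1\le-1/8$ and $0<\rho<1$. Also $x^*\in\overline\Omega$, $f(x^*)=0$, and the feasible set is bounded. Thus $(H_P)$ holds.

With $B=-\sum_j1/g_j$, $r=\varepsilon^2$ and $y=\nabla h(u)$, the flow reads
$$\dot y=-\nabla f(u)-r(t)\nabla B(u).\tag{16}$$

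In case (N3), put $K=\max\{h(e_1),h(-e_1)\}-\min_Uh$. We call a point $u\in\Omega$ *ready* if $\|u-x^*\|\le1/24$ and, in case (N3), also
$$\partial_3h(u)\ge0\qquad\text{and}\qquad D_h(e_1,u)>4K.$$

*Step 3: for small constant $r>0$, every solution of (16) is eventually ready.* The function $\Phi_r=f+rB$ is strictly convex on $\mathcal A\cap G$ and has compact sublevel sets there. Let $x(r)$ be its minimizer on $\overline\Omega\cap G$.

From $\Phi_r(x(r))\le rB(x^*)$ we get $B(x(r))\le B(x^*)$, and $f(x(r))\to0$ as $r\to0$. Cluster points of $x(r)$ thus have $x_2=0$, and hence $x_3\le0$ by (14). On $\{x_3\le0\}$, the unique minimizer of $B$ is $x^*$. So $x(r)\to x^*$. Fix $r_0>0$ such that $\|x(r)-x^*\|<1/24$ for $0<r\le r_0$.

For such a constant $r$, solutions of (16) are global, by [2, Theorem 3.1] applied on arbitrary bounded intervals. The function $\Phi_r(u(t))$ is nonincreasing, and
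$$\tfrac d{dt}D_h(p,u)\le\Phi_r(p)-\Phi_r(u)\qquad\text{for }p\in\Omega\cap G.\tag{17}$$
Since $D_h\ge0$, it follows that $\Phi_r(u(t))\to\Phi_r(x(r))$. Hence $u(t)\to x(r)$, which settles cases (N1) and (N2).

In case (N3), we have $\partial_3\Phi_r(x(r))<0$, because $x_3(r)<1/2$. So $y_3(t)\to+\infty$. By optimality, the affine function
$$\ell(x)=\langle\nabla\Phi_r(x(r)),x-x(r)\rangle$$
is nonnegative on $\overline\Omega$. Suppose that $\ell(e_1)=0$. Since $0,2e_1\in\overline\Omega$, we get $\ell(0)=0$, so $\ell$ is linear. Then (14) gives $\partial_3\Phi_r(x(r))=\ell(e_3)\ge0$, a contradiction. Consequently
$$\tfrac d{dt}D_h(e_1,u)=\langle\nabla\Phi_r(u),e_1-u\rangle\to\ell(e_1)>0,$$
and $D_h(e_1,u(t))\to+\infty$.

*Step 4: for $r=0$, solutions starting at ready points leave $U$.* In case (N1), we prove this for at least one of the two coordinate systems of Step 1, and we then retain that system.

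Suppose that a maximal solution of $\dot y=-\nabla f(u)$ stays in $U$. Then $y$ is bounded on bounded intervals, so the solution is global by $(H_h;\Omega)$. Inequality (17) with $r=0$ shows that $f(u(t))\to0$, and hence $u_2(t)\to0$. By (15), $y_1$ and $y_2$ are nonincreasing and $y_3$ is constant.

*Cases (N2) and (N3).* Let $u(0)$ be ready. By (15),
$$\tfrac d{dt}D_h(e_1,u)=\nu^3(1/\rho-1)\ge0.$$
Put $\chi(s)=\frac{1+s}2h(e_1)+\frac{1-s}2h(-e_1)$. Then
$$\tfrac14D_h(e_1,u(0))\le\tfrac{1+u_1}2D_h(e_1,u)+\tfrac{1-u_1}2D_h(-e_1,u)=\chi(u_1)-h(u)+y_2u_2+y_3u_3.$$
Here $y_2u_2\le y_2(0)u_2\to0$. Also $\limsup y_3u_3\le0$, by (14) and because $y_3\ge0$. Since $h$ is lsc, any cluster point $\bar x\in U$ satisfies
$$\tfrac14D_h(e_1,u(0))\le\chi(\bar x_1)-h(\bar x).$$
In case (N2), the right-hand side is zero, whereas $D_h(e_1,u(0))>0$ by strict convexity on $\Omega$. In case (N3), the right-hand side is at most $K$, whereas $u(0)$ is ready. Both are contradictions.

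*Case (N1).* Here $h(u(t))\to+\infty$, because $h$ is lsc. By convexity and (13),
$$y_2(1-u_2)\le h(u_1,1)-h(u)\to-\infty,$$
so $y_2<0$ eventually. Moreover, (15) gives
$$\tfrac d{dt}\big[h(u)-y_1u_1-y_2u_2\big]=\nu^3\le\nu^3/\rho=-\dot y_1.$$
If $y_1$ were bounded, the bracket would be bounded above and would also tend to $+\infty$. Hence $y_1\to-\infty$.

Suppose that the program built in the reflected coordinates also had a solution $\tilde u$, for $r=0$, that stays in its ball. In the original coordinates, it satisfies $\tilde u_1\le-5/8$ and $h(\tilde u)\to+\infty$, and eventually $\tilde y_1>0$ and $\tilde y_2<0$.

By continuity, we can choose large times, one for each solution, at which $h(u)=h(\tilde u)$. Convexity then gives
$$\langle y,\tilde u-u\rangle\le0\qquad\text{and}\qquad\langle\tilde y,u-\tilde u\rangle\le0.$$
Since $\tilde u_1<u_1$, the first inequality forces $\tilde u_2>u_2$, and the second forces $u_2>\tilde u_2$. This is impossible. So, in one of the two coordinate systems, no solution with $r=0$ stays in $U$.

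*Step 5: the parameterization.* Start from $u^0$ with $r=r_0$. Suppose that the current value is $r_k$. Keep it for at least one unit of time, until a time $t_k$ at which $u(t_k)$ is ready. This is possible by Step 3.

By Step 4, the solution with $r=0$ starting from $u(t_k)$ reaches $\partial U$ after a finite time $\tau_k$. Until then it stays in a compact subset of $\Omega\cap G$. Equation (16) has the form $\dot u=X_0(u)+r(t)X_1(u)$, with $X_0$ and $X_1$ locally Lipschitz on $\Omega\cap G$. By Gronwall's lemma,
$$\|u(t_k+\tau_k)-x^*\|\ge1/12$$
whenever $\int_{t_k}^{t_k+\tau_k}r(t)\,dt$ is small enough. We achieve this by decreasing $r$ smoothly, on a sufficiently short interval after $t_k$, to a sufficiently small constant $r_{k+1}\in(0,r_k/2]$. We then repeat the procedure from time $t_k+\tau_k$.

The function $\varepsilon=\sqrt r$ is $\mathcal C^\infty$ and satisfies $(H_\varepsilon)$. The distance from $u(t)$ to $x^*$ is at most $1/24$ at the times $t_k$, and at least $1/12$ at the times $t_k+\tau_k$. So $u(t)$ does not converge. □

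*Proof of Theorem 1.1.* Proposition 2.2 gives (a)⇔(b). If $h$ satisfies (b), then so does $\hat h$, and Theorem 3.3(ii) gives (c).

Suppose that (b) fails. Then $h$ is infinite somewhere on $\overline C$, or it is finite and affine on a segment, or, by Lemma 2.1, some cone $T_x(\overline C)$ is not closed. The set $\overline C\times\mathbb R$ has no extreme points. Hence $\hat h$ satisfies (N1), (N2) or (N3), and Theorem 5.1 applies. □

## 6 Some specializations

### 6.1 Positive orthant, box and unitary simplex

Let $h(x)=\sum_{i=1}^n\psi(x_i)$ with $n\ge2$, where $\psi$ is a kernel on an open interval. If $\psi$ is finite on the closure of that interval, then condition (b) of Theorem 1.1 holds. Otherwise (N1) holds. Thus *a separable kernel in dimension at least two is convergent if and only if it is finite on $\overline C$.*

Among the examples in [2], the kernels $\frac12\|x\|^2$, $-\sum_i(1-x_i^2)^{1/2}$ and $\sum_i(x_i\log x_i-x_i)$ are convergent. The last one covers the unitary simplex, since equality constraints are allowed. The kernel $-\sum_i\log x_i$ is not convergent for $n\ge2$.

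### 6.2 Second-order and semidefinite cones

Suppose that $\overline C$ is a nonpolyhedral cone. By Lemma 2.1, some $T_x(\overline C)$ is not closed. Since $T_0(\overline C)=\overline C$, this point $x$ is nonzero, so it is not extreme. Thus (N3) holds, and *no kernel on a nonpolyhedral cone is convergent.*

This applies to the second-order cone in dimension at least three, and so to both spectral kernels considered in [2]. It also applies to the log-determinant and von Neumann kernels on positive semidefinite matrices of order at least two.

By contrast, Theorem 3.3 allows the constraints $g_j\le0$ to be curved. To guarantee convergence for all parameterizations, it is enough to put tame curved constraints in the barrier and to use a Bregman kernel for the polyhedral ones.

### 6.3 Selection of the limit

**Corollary 6.1.** *In the setting of Theorem 3.3(i), 4.1 or 4.3, suppose that the family is $\phi_0+\varepsilon^\beta\phi_1+\iota_{\mathcal A}$ with $\beta>0$. Assume that $\phi_0$ is finite and convex, and that $\phi_1$ is proper, lsc, convex and finite at some point of $S=\operatorname{Argmin}_{\mathcal A\cap\overline C}\phi_0$. If $\int\varepsilon^\beta d\mu=+\infty$, then the limit minimizes $\phi_1$ on $S$.*

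*Proof.* Let $a\in S\cap\operatorname{dom}\phi_1$, and take $R$ so large that $a\in\Pi$. If $c$ is admissible, then $\gamma_c(\varepsilon)=o(\varepsilon^\beta)$ along some sequence $\varepsilon\to0$. Along that sequence,
$$[\phi_0(c(\varepsilon))-\phi_0(a)]+\varepsilon^\beta[\phi_1(c(\varepsilon))-\phi_1(a)]\le o(\varepsilon^\beta).$$
The first bracket is nonnegative, and $\phi_1$ is lsc and bounded below on $\Pi$. Hence $c(0)\in S$ and $\phi_1(c(0))\le\phi_1(a)$. Both properties pass to limits of endpoints. □

For tame bilevel problems, bounded sequences therefore converge to a single bilevel solution. No uniqueness assumption is needed, and no growth condition of the kind used in [4, 9].

For the inverse barrier we have $\beta=2$. Let $h$ be Bregman and the data tame. If $S(P)\cap G\neq\emptyset$ and $\int_0^\infty\varepsilon(t)^2dt=+\infty$, then the limit of $(B\text{-}GF)$ minimizes $-\sum_j1/g_j$ on $S(P)\cap G$. For the entropy kernel, this proves the behavior observed with the slow parameterization in [2, Figure 2].

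## 7 Concluding remarks

The free variable cannot simply be deleted from Theorem 1.1. In dimension one, (T1) shows that the sign of $f_\varepsilon'(x)$ is eventually constant at each $x\in\mathcal F^0$. A trajectory then cannot cross $x$ infinitely often in both directions, so every kernel is convergent. In higher dimensions, our results leave open the kernels that are not Bregman but satisfy none of (N1)–(N3). Kernels on a Euclidean ball are the main example.

The parameterizations in Theorem 5.1 have long plateaus and sharp drops. That theorem does not decide what happens for a prescribed regular parameterization, such as a power of $t$.

Finally, Theorem 3.2 does not use the Kurdyka–Łojasiewicz inequality [7] or any estimate of the length of the trajectory. This is why it applies to kernels that are not definable and to stochastic sequences. It gives no rate, and it remains to find conditions under which $\|u(t)-\lim u\|$ can be estimated.

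## References

[1] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim., vol. 43 (2004), pp. 477-501.

[2] F. Alvarez and J. López, *Convergence to the optimal value for barrier methods combined with Hessian Riemannian gradient flows and generalized proximal algorithms*, J. Convex Anal., vol. 17 (2010).

[3] H. Attouch and R. Cominetti, *A dynamical approach to convex minimization coupling approximation with the steepest descent method*, J. Differential Equations, vol. 128 (1996), pp. 519-540.

[4] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations, vol. 248 (2010), pp. 1315-1344.

[5] J.-B. Baillon and R. Cominetti, *A convergence result for non-autonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming*, J. Funct. Anal., vol. 187 (2001), pp. 263-273.

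[6] H.H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res., vol. 42 (2017), pp. 330-348.

[7] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., vol. 18 (2007), pp. 556-572.

[8] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., vol. 195 (2022), pp. 553-603.

[9] R.I. Boţ, E. Chenchene, E.R. Csetnek and D.A. Hulett, *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389 (2025).

[10] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., vol. 15 (2005), pp. 555-572.

[11] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., vol. 3 (1993), pp. 538-543.

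[12] H. Chen, J. Fan and A.M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536 (2026).

[13] R. Cominetti and M. Courdurier, *Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm*, SIAM J. Optim., vol. 13 (2002), pp. 745-765.

[14] J.C. Gilbert, C.C. Gonzaga and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program., vol. 103 (2005), pp. 63-94.

[15] L.M. Graña Drummond and Y. Peterzil, *The central path in smooth convex semidefinite programs*, Optimization, vol. 51 (2002), pp. 207-233.

[16] V. Klee, *Some characterizations of convex polyhedra*, Acta Math., vol. 102 (1959), pp. 79-107.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., vol. 73 (1967), pp. 591-597.

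[18] E. Pauwels, *On the nature of Bregman functions*, arXiv:2302.02689 (2023).

[19] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in "Optimizing Methods in Statistics", Academic Press, New York, 1971, pp. 233-257.

[20] R.T. Rockafellar, "Convex Analysis", Princeton University Press, Princeton, NJ, 1970.

[21] L. van den Dries, "Tame Topology and O-minimal Structures", Cambridge University Press, Cambridge, 1998.

[22] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., vol. 84 (1996), pp. 497-540.
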